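# A Logarithmic Rate of Internal Stability for Convex Set Optimization in Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study internal stability, in the image space, for set optimization problems with a bounded, closed and convex feasible set. The objective map is Lipschitz, has cone-closed values, and is cone convex or, more generally, quasiconvex. The feasible set may undergo any perturbation of Hausdorff size $\varepsilon$ that has the domination property. If the decision space is superreflexive, we prove that there are minimal sets whose conical extensions are stable at a rate $(\log 1/\varepsilon)^{-1/q}$, where $q$ depends only on the decision space. The image space and the ordering cone are arbitrary. For this class of perturbations, which includes nonconvex ones, the logarithm cannot be avoided: we construct a convex vector problem in Hilbert space in which no minimal point has a rate better than $(\log 1/\varepsilon)^{-5}$. For quasiconvex objective maps, the existence of a uniform rate characterizes superreflexivity.

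**Keywords** Set optimization · Internal stability · Cone convexity · Superreflexive spaces · Markov chains

**Mathematics Subject Classification** 49J53 · 90C31 · 46B20

## 1 Introduction

In the set approach to set-valued optimization [1], the values of the objective map are compared through an order relation between sets. A minimal value is internally stable when it is a limit of minimal values of perturbed problems, so that it remains visible when the data are known only approximately.

Gutiérrez, Miglierina, Molho and Novo [2] proved internal stability under a compactness condition on the minimal sets of all the perturbed problems. Without this condition they obtained the lower half of the Hausdorff convergence of the conical extensions. They asked whether the convexity notions for set-valued maps of [3] lead to other internal stability results. Further qualitative convergence results can be found in [4–6].

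In vector optimization, convexity is known to be useful when it is combined with additional structure. It suffices in finite dimensions [7], and it has been exploited in normed spaces for stronger notions of minimality [8]. Cones with a bounded base provide super efficient points [9], and the importance of that assumption is shown in [10]. Hölder estimates are available at minimal points that satisfy a growth condition of power type [11]. It is natural to ask what convexity provides with no assumption on the cone and no growth condition. This matters especially in set optimization, where the order between sets is in general infinite dimensional even if the image space is not.

In the present work we show that the answer is a logarithmic rate, governed by the decision space. We consider a Lipschitz quasiconvex map with cone-closed values on a bounded, closed and convex subset of a superreflexive space. Every feasible value is then approximately dominated by a minimal set that is stable at a rate $(\log 1/\varepsilon)^{-1/q}$, with $q=2$ in Hilbert space. As in [2], the objective map is fixed, and the perturbed feasible sets must have the domination property but need not be convex. This gives a positive answer to the question of [2] for a dense family of minimal sets. It cannot hold for all of them.

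Our second main result is that, under these perturbations, only the power of the logarithm can be improved. This is true even for the identity map on a convex subset of $\ell^2$. The difficulty is that every point of a convex set must be made unstable, including all mixtures of points already treated. We encode the mixtures as a Markov chain. The example then follows from a factorization theorem for superharmonic kernels, whose bound is polylogarithmic in the lifetime of the chain. To our knowledge, both the rate and its optimality are new even in vector optimization.

Section 2 contains the definitions and two criteria for stability. Section 3 proves the logarithmic rate, and Section 4 its optimality. Section 5 shows that superreflexivity is necessary in the quasiconvex case.

## 2 Preliminaries and Notations

Let $X$ be a real Banach space with closed unit ball $\mathbb B_X$. Let $Y$ be a real normed space and $K\subset Y$ a closed, convex and proper cone.

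### 2.1 Distances Between Sets

For nonempty subsets $B,C$ of a normed space, put
$$e(B,C):=\sup_{b\in B}d(b,C),\qquad h(B,C):=\max\{e(B,C),e(C,B)\}.$$
The lower set order does not distinguish $B\subset Y$ from $B+K$. In the image space we therefore use
$$h_K(B,C):=h(B+K,C+K).$$

### 2.2 Convexity Notions for Set-Valued Maps

Let $D\subset X$ be closed and convex, and let $F:D\rightrightarrows Y$ have nonempty values. Put
$$\rho(x,y):=e(F(x),F(y)+K)=e(F(x)+K,F(y)+K).$$
The function $\rho$ satisfies the triangle inequality, but it is not symmetric. We call $F$ *admissible* iff

1. $F(x)+K$ is closed for every $x\in D$;
2. $\rho(x,y)\le\|x-y\|$ for all $x,y\in D$;
3. the function $x\mapsto d(b,F(x)+K)$ is quasiconvex for every $b\in Y$.

Condition 3 holds for every $K$-convex map [3], that is, whenever
$$tF(x)+(1-t)F(y)\subset F(tx+(1-t)y)+K,\qquad \forall x,y\in D,\ t\in[0,1].$$
Indeed, the functions in Condition 3 are then convex.

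An *admissible problem* is a pair $(F,A)$, where $F$ is admissible and $A\subset D\cap\mathbb B_X$ is nonempty, closed and convex. Other Lipschitz constants and other bounded feasible sets reduce to this case by scaling.

### 2.3 $l$-Minimality and the Modulus of Internal Stability

We write $B\lesssim^l C$ iff $C\subset B+K$. For $A\subset D$, let $\mathcal F_A:=\{F(x):x\in A\}$. A set $B\in\mathcal F_A$ belongs to $l\text{-Min}(\mathcal F_A)$ iff $C\in\mathcal F_A$ and $C\lesssim^l B$ imply $B\lesssim^l C$.

We say that $y$ *dominates* $x$ iff $F(y)\lesssim^l F(x)$. For admissible $F$, this means $\rho(x,y)=0$. A point $x\in A$ is *minimal in $A$* iff $F(x)\in l\text{-Min}(\mathcal F_A)$. The family $\mathcal F_A$ has the *$l$-domination property* iff every point of $A$ is dominated by a minimal one.

**Lemma 2.1** *Let $F$ be admissible. Then the sets $U(x,t):=\{y\in D:\rho(x,y)\le t\}$ are closed and convex. If $A\subset D$ is weakly compact, then $\mathcal F_A$ has the $l$-domination property.*

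*Proof* The functions in Condition 3 are $1$-Lipschitz by Condition 2, and $\rho(x,\cdot)$ is a supremum of such functions. This gives the first assertion. For a chain $\{x_i\}\subset A$, the sets $A\cap U(x_i,0)$ are nested, nonempty and weakly compact. Hence they have a common point, and Zorn's lemma applies. □

**Definition 2.1** An *$\varepsilon$-perturbation* of $A$ is a nonempty set $A'\subset D$ such that $h(A,A')\le\varepsilon$ and $\mathcal F_{A'}$ has the $l$-domination property. The *modulus of internal stability* of $B\in l\text{-Min}(\mathcal F_A)$ is
$$\omega_B(\varepsilon):=\sup_{A'}\ \inf\{h_K(B,B'):B'\in l\text{-Min}(\mathcal F_{A'})\},$$
where $A'$ ranges over the $\varepsilon$-perturbations of $A$.

If $X$ is reflexive, the domination property is automatic for bounded, closed and convex sets $A'$. The first part of the next lemma is the usual passage from a growth condition to stability (compare [11]).

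**Lemma 2.2** *Let $(F,A)$ be admissible, let $B=F(\bar x)\in l\text{-Min}(\mathcal F_A)$ with $\bar x\in A$, and let $\varepsilon,\gamma>0$.*

1. *If $\rho(z,\bar x)\le\gamma$ for all $z\in A$ with $\rho(\bar x,z)\le4\varepsilon$, then $\omega_B(\varepsilon)\le\gamma+2\varepsilon$.*
2. *Let $A$ and $A^+\subset D$ be weakly compact, with $e(A^+,A)\le\varepsilon$. Suppose that every $y\in A$ is dominated by some $z\in A^+$ with $\rho(z,y)\ge2\gamma$. Then $\omega_B(\varepsilon)\ge\gamma$.*

*Proof* 1. Let $A'$ be an $\varepsilon$-perturbation. Choose $x'\in A'$ within $2\varepsilon$ of $\bar x$, a minimal point $y'$ of $A'$ dominating $x'$, and $z\in A$ within $2\varepsilon$ of $y'$. Then $\rho(\bar x,y')\le2\varepsilon$ and $\rho(\bar x,z)\le4\varepsilon$. It follows that $\rho(y',\bar x)\le2\varepsilon+\gamma$.

2. Put
$$E:=\{z\in A\cup A^+:\rho(z,\bar x)\ge\gamma\},\qquad A':=A\cup E.$$
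Then $h(A,A')\le\varepsilon$. A point of $A\cup A^+$ that dominates a point of $E$ also lies in $E$.

Let $y\in A'$. If a point of $E$ dominates $y$, then so does a minimal point of $A\cup A^+$ lying in $E$, by Lemma 2.1. Otherwise, all points of $A'$ that dominate $y$ lie in $A$, and we apply Lemma 2.1 to $A$. In both cases a minimal point of $A'$ dominates $y$. Thus $A'$ is an $\varepsilon$-perturbation.

Now let $y$ be minimal in $A'$. If $y\in E$, then $\rho(y,\bar x)\ge\gamma$. If $y\in A$, the point $z$ in the hypothesis strictly dominates $y$, so $z\notin E$. Hence $\rho(\bar x,y)\ge\rho(z,y)-\rho(z,\bar x)>\gamma$. In both cases $h_K(B,F(y))\ge\gamma$. □

## 3 Internal Stability with a Logarithmic Rate

By Pisier's theorem [12], $X$ is superreflexive if and only if there are $q\ge2$, $\kappa>0$ and an equivalent norm $|\cdot|$ such that
$$|x|\le\kappa\|x\|,\qquad \Big|\frac{x+y}2\Big|^q\le\frac{|x|^q+|y|^q}2-\|x-y\|^q,\qquad\forall x,y\in X. \tag{1}$$
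Such a space is reflexive. In a Hilbert space one can take $q=\kappa=2$. In $L^p$, $1<p<\infty$, one can take $q=\max\{p,2\}$.

We first treat a single scale. The halving argument is modelled on James's finite tree property (see [13, Chapter 11]).

**Lemma 3.1** *Assume (1) and let $(F,A)$ be admissible. For every $x\in A$, $t>0$ and integer $n\ge1$, there exists $y\in A$ such that $\rho(x,y)\le t$ and*
$$z\in A,\quad \rho(y,z)\le2^{-n}t\quad\Longrightarrow\quad\rho(z,y)\le t+\kappa n^{-1/q}.$$

*Proof* Suppose that no such $y$ exists. Put $\ell:=2^{-n}t$ and $s_k:=(2^k-1)\ell$, so that $s_{k+1}=2s_k+\ell$. We claim that, for $0\le k\le n$ and every $y\in A$ with $\rho(x,y)\le t-s_k$, there is $z\in A$ with
$$\rho(y,z)\le s_k,\qquad |z|^q\le\kappa^q(1-k/n),$$
the last inequality being strict if $k\ge1$. For $k=n$ and $y=x$, this is a contradiction.

For $k=0$, take $z=y$. Assume the claim for some $k<n$, and let $\rho(x,y)\le t-s_{k+1}$. Apply the claim to $y$ to obtain $z_1$. Then $\rho(x,z_1)\le t-s_k-\ell$. By our supposition, there is $y'\in A$ with
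$$\rho(z_1,y')\le\ell,\qquad\rho(y',z_1)>t+\kappa n^{-1/q}.$$
Since $\rho(x,y')\le t-s_k$, the claim applies to $y'$ and gives $z_2$. We have
$$\|z_1-z_2\|\ge\rho(z_2,z_1)\ge\rho(y',z_1)-\rho(y',z_2)>\kappa n^{-1/q}.$$
Both $z_1$ and $z_2$ lie in the convex set $A\cap U(y,s_{k+1})$. By (1), their midpoint proves the claim for $k+1$. □

**Theorem 3.1** *Assume that*

1. *$X$ is superreflexive, with constants $q$ and $\kappa$ as in (1);*
2. *$(F,A)$ is an admissible problem.*

*Then, for every $x_0\in A$ and $\eta\in\,]0,1]$, there exists $B\in l\text{-Min}(\mathcal F_A)$ such that $e(F(x_0),B+K)\le\eta$ and*
$$\omega_B(\varepsilon)\le4(\kappa+1)\Big(\log_2\frac\eta\varepsilon\Big)^{-1/q},\qquad 0<\varepsilon\le2^{-8}\eta .$$

*Proof* For $j\ge1$, put $t_j:=\eta\,2^{-2^j}$ and $n_j:=2^j-1$. Then $2^{-n_j}t_j=2t_{j+1}$. Let $x_j$ be the point given by Lemma 3.1 for $x_{j-1}$, $t_j$ and $n_j$, and put $U_j:=A\cap U(x_j,2t_{j+1})$ for $j\ge0$. For $j\ge1$ we have
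$$\rho(x_{j-1},x_j)\le t_j,\qquad \rho(z,x_j)\le t_j+\kappa n_j^{-1/q}\quad\forall z\in U_j. \tag{2}$$

Since $2t_{j+1}\le t_j$, the nonempty weakly compact sets $U_j$ decrease. Take a point of their intersection, and a minimal point $\bar x$ of $A$ that dominates it. Then $\bar x\in U_j$ for all $j$. In particular $\rho(x_0,\bar x)\le\eta$. Moreover, $\bar x\in U_{j+1}$ gives
$$\rho(x_j,\bar x)\le t_{j+1}+2t_{j+2}\le\tfrac32t_{j+1},\qquad j\ge1. \tag{3}$$

Let $m:=\log_2(\eta/\varepsilon)\ge8$, and choose $j\ge1$ with $2^{j+2}\le m<2^{j+3}$. Then $4\varepsilon\le4t_{j+2}\le t_{j+1}/2$. If $z\in A$ and $\rho(\bar x,z)\le4\varepsilon$, then $z\in U_j$ by (3). Hence (2) and (3) give $\rho(z,\bar x)\le2t_j+\kappa n_j^{-1/q}$. By Lemma 2.2, the set $B:=F(\bar x)$ satisfies
$$\omega_B(\varepsilon)\le3t_j+\kappa n_j^{-1/q}\le(\kappa+1)n_j^{-1/q},$$
because $3t_j\le1/n_j$. Finally, $n_j\ge m/16$ and $16^{1/q}\le4$. □

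*Remark 3.1*

1. Let $h(A_n,A)\to0$ and let each $\mathcal F_{A_n}$ have the $l$-domination property. For $B$ as above, there are $B_n\in l\text{-Min}(\mathcal F_{A_n})$ with $h_K(B_n,B)\to0$. Theorem 4.2 in [2] allows a weaker convergence of $A_n$ and covers every minimal set, but gives only the lower half of this convergence and no rate.

2. The sets given by Theorem 3.1 are dense in the following sense. Let $x_0$ be minimal, and let $F(\bar x_n)$ correspond to $\eta=1/n$. Then $F(\bar x_n)+K\to F(x_0)+K$ in the sense of Kuratowski–Painlevé. The lower part is clear. For the upper part, suppose that $d(b,F(\bar x_n)+K)\to0$ along a subsequence, and let $x\in A$ be a weak cluster point of that subsequence. Continuous quasiconvex functions are weakly lower semicontinuous. Hence $b\in F(x)+K$ and $\rho(x_0,x)=0$. By minimality, $b\in F(x_0)+K$.

Some minimal sets may be unstable, even under convex perturbations. The following example is of a familiar type (compare [10]).

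*Example 3.1* Let $X=Y=\ell^2$, $K=\ell^2_+$, $F(x)=\{x\}$ and
$$A:=\Big\{x\in\mathbb B_X:\sum_j x_j/j=0\Big\},\qquad A_n:=\Big\{x\in\mathbb B_X:\sum_{j\ne n}x_j/j=0\Big\}.$$
Then $h(A_n,A)\to0$ and $0$ is minimal in $A$. A point of $A_n$ of norm less than one is improved by decreasing its $n$th coordinate. Therefore $h_K(\{0\},\{x\})\ge1/\sqrt2$ for every minimal point $x$ of $A_n$.

## 4 Optimality of the Logarithmic Rate

This section is devoted to the following result.

**Theorem 4.1** *There exist a closed, convex and pointed cone $K\subset\ell^2$ with nonempty interior, a nonempty closed and convex set $A\subset\mathbb B_{\ell^2}$, and $c>0$ with the following property. For $F(x):=\{x\}$ and every $B\in l\text{-Min}(\mathcal F_A)$,*
$$\omega_B(\varepsilon)\ge c\,(\log1/\varepsilon)^{-5},\qquad0<\varepsilon\le1/2.$$

By Lemma 2.2, we need a convex set in which every point can be improved substantially in one criterion, at a very small loss in the others. We shall list points $x_0,x_1,\dots$ so that each $x_s$ improves a prescribed convex combination of the earlier ones. The problem is to keep all these points bounded.

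A *descending chain* is a matrix $P$ on $V:=\{0,1,2,\dots\}$ such that $P(0,\cdot)=0$ and, for $s\ge1$, $P(s,\cdot)$ is a probability on $\{0,\dots,s-1\}$. Its walks are strictly decreasing and end at $0$. For a function $f$ on $V$, put $Pf(s):=\sum_rP(s,r)f(r)$. On kernels $W(t,s)$, the matrix $P$ acts in the second variable. We use the factorization norm
$$\gamma_2(W):=\inf\Big\{\sup_t\|u_t\|\,\sup_s\|x_s\| :\ W(t,s)=\langle u_t,x_s\rangle\text{ in some Hilbert space}\Big\}.$$

**Theorem 4.2** *Let $L\ge2$ and let $P$ be a descending chain. Suppose that, from every state, the expected number of states visited is at most $L$. Then there is a kernel $W$ such that*
$$W(t,s)-PW(t,s)\ge\mathbf 1_{\{t=s\}}\quad\forall t,s\in V,\qquad\gamma_2(W)\le C(\log L)^{9/2},$$
*where $C$ is an absolute constant.*

### 4.1 A Counting Lemma

A *clock* is a function $\beta:V\to[0,1]$. When a walk carries the clock $\beta$, the clock rings at each visited state $v$ with probability $\beta(v)$, independently of everything else. A state of the walk is *late* iff it is visited strictly after the first ring.

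**Lemma 4.1** *Let $\beta$ be a clock, $M\subset V\setminus\{0\}$ and $\delta\in\,]0,1]$. For $s\in M$, a side walk from $s$ is a walk stopped at its first state in $M\cup\{0\}$ other than $s$. Suppose that, for every $s\in M$, a walk from $s$ has a late state on an independent side walk from $s$ with probability at least $\delta$.*

*Then, for a walk from any state, the number $N$ of visits to $M$ and the number $R$ of rings satisfy*
$$\mathbb EN\le C_0\delta^{-6}(1+\mathbb ER),\qquad C_0:=3\cdot48^2.$$

*Proof* We may assume that $\mathbb EN\ge24\delta^{-2}$. Let $\pi$ be the walk, let $s_1>\dots>s_N$ be its states in $M$, and put $s_{N+1}:=0$. Cutting $\pi$ immediately after each ring divides it into at most $R+1$ *pieces*.

From each $s_i$, $i\le N$, run an independent side walk $\pi_i$, and let $r_i$ be its last state. Let $\mathcal H_j$ be the history of $\pi$ and its clock until the arrival at $s_j$, together with $\pi_1,\dots,\pi_{j-1}$.

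*Step 1: crossings.* Call a pair $i<j\le N$ a *crossing* iff $s_j>r_i\ge r_j$, and let $Q$ be the number of crossings. Given $\mathcal H_j$, the states $r_j$ and $s_{j+1}$ have the same law. For each $i$, at most one $j$ satisfies $s_j>r_i\ge s_{j+1}$. Therefore
$$\mathbb EQ\le\mathbb EN. \tag{4}$$

*Step 2: good indices.* Let $v_i$ be the first state of $\pi$ that lies on $\pi_i$ and in a later piece than $s_i$. Given $\mathcal H_i$, it exists with probability at least $\delta$. When it exists, let $y_i$ be the largest state of $\pi$ in $M\cup\{0\}$ with $y_i\le v_i$.

Since walks decrease, the event $\{v_i=v\}$ depends only on what happens until the two walks arrive at $v$. By the Markov property, $y_i$ and $r_i$ are independent and identically distributed, given $\mathcal H_i$ and $v_i$. Call $i$ *good* iff $v_i$ exists and $y_i\le r_i$. Then
$$\mathbb P(i\text{ is good}\mid\mathcal H_i)\ge\delta/2\quad\text{on }\{i\le N\}. \tag{5}$$
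By the definition of $y_i$, we also have
$$i\text{ good and }s_j>y_i\quad\Longrightarrow\quad s_j>v_i\ge r_i. \tag{6}$$

*Step 3: exits.* For $y\in V$, let $n(y)$ be the number of good $i$ with $y_i=y$. Call $y$ an *exit* iff $n(y)>0$, and let $N_1$ be the number of exits.

If $i<j$ are good and $y_i=y_j$, then $s_j>r_i\ge y_j$ by (6). By Step 2, replacing $y_j$ with $r_j$ does not change the probability that $v_j$ exists and these two inequalities hold. Hence the expected number of such pairs is at most $\mathbb EQ$. By (4), $\mathbb E\sum_yn(y)^2\le3\,\mathbb EN$. On the other hand, (5) gives $\mathbb E\sum_yn(y)\ge\delta\,\mathbb EN/2$. The Cauchy–Schwarz inequality yields
$$\mathbb EN_1\ge\delta^2\,\mathbb EN/12\ge2.$$

*Step 4: good exits.* Call $s_j$ a *good exit* iff it is an exit and $j$ is good. Let $N_2$ be the number of good exits. Whether $s_j$ is an exit is determined by $\mathcal H_j$. Thus, by (5),
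$$\mathbb EN_2\ge\frac\delta2(\mathbb EN_1-1)\ge\frac{\delta^3}{48}\,\mathbb EN. \tag{7}$$

Let $s_j>y$ be good exits in the same piece, and write $y=y_i$ with $i$ good. The state $s_i$ lies in an earlier piece, so $i<j$. The state $v_j$ lies in a later piece, so $r_j\le v_j<y_i\le r_i$. Together with (6), this shows that $(i,j)$ is a crossing. Different pairs of good exits give different crossings.

Consequently, the sum over the pieces of the squared number of good exits is at most $N+2Q$. By (4) and the Cauchy–Schwarz inequality,
$$(\mathbb EN_2)^2\le3\,\mathbb EN\,(1+\mathbb ER).$$
Comparison with (7) completes the proof. □

### 4.2 Meeting Kernels

For a clock $\beta$, let $G_\beta(s,r)$ be the probability that a walk from $s$ visits $r$ and that $r$ is not late. Then
$$G_\beta(s,r)=\mathbf 1_{\{s=r\}}+(1-\beta(s))\sum_{s'}P(s,s')G_\beta(s',r). \tag{8}$$

Consider independent walks from $t$ and $s$, carrying clocks $\alpha$ and $\beta$ respectively. Let $m$ be their first common state, and let $\mathcal E$ be the event that $m$ is late for neither walk. Put $T_{\alpha,\beta}(t,s):=\mathbb P(\mathcal E)$. For $w:V\to\mathbb R$, put
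$$Z^w_{\alpha,\beta}(t,s):=\sum_rG_\alpha(t,r)\,w(r)\,G_\beta(s,r).$$
This sum is finite. Restarting both walks at $m$ gives
$$Z^w_{\alpha,\beta}(t,s)=\mathbb E\big[\mathbf 1_{\mathcal E}\,Z^w_{\alpha,\beta}(m,m)\big]. \tag{9}$$
We call a common state *bad* iff it is late for the second walk and not late for the first.

The factorization in the next lemma adapts the standard one for kernels on trees (see [14]) to a random tree.

**Lemma 4.2** *Let $\alpha$ be a clock with $\alpha(0)=1$, let $\lambda\ge1$, and put $\beta:=\alpha/\lambda$.*

1. *There are vectors $u_t,x_s$ in a Hilbert space with $T_{\alpha,\beta}(t,s)=\langle u_t,x_s\rangle$, $\|u_t\|^2\le2$ and $\|x_s\|^2\le2\lambda$.*
2. *There is $w\ge0$ such that $T_{\alpha,\beta}=Z^w_{\alpha,\beta}$, and $w(s)=1$ whenever $\alpha(s)=1$.*
3. *Suppose that, for every $s$, two independent walks from $s$ with clocks $\alpha$ and $\beta$ have a bad state with probability at most $\theta<1$. Then, for this $w$ and every clock $\beta'$,*
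$$Z^w_{\alpha,\beta'}\le(1-\theta)^{-1}T_{\alpha,\beta'}.$$

*Proof* 1. Let each $s\ge1$ choose a parent with law $P(s,\cdot)$, independently. This defines a random tree rooted at $0$. Until they meet, the lines of ancestors of $t$ and $s$ have the law of two independent walks.

If $r$ is on the line of $t$, let $a_t(r)$ be the product of $1-\alpha(v)$ over the states $v>r$ of that line. Otherwise put $a_t(r):=0$. Define $b_s(r)$ in the same way with $\beta$. Put
$$c:=1-(1-\alpha)(1-\beta),\qquad u_t:=\sqrt c\,a_t,\qquad x_s:=\sqrt c\,b_s.$$
We regard $u_t$ and $x_s$ as square integrable random elements of $\ell^2(V)$.

Along the common part of the two lines, $a_tb_s$ is multiplied by $1-c(r)$ on leaving $r$. Since $c(0)=1$, the sum $\sum_rc(r)a_t(r)b_s(r)$ telescopes to $a_t(m)b_s(m)$. Its expectation is $T_{\alpha,\beta}(t,s)$. The norm bounds follow from
$$c\le2\alpha=2\lambda\beta,\qquad \sum_r\alpha(r)a_t(r)\le1,\qquad\sum_r\beta(r)b_s(r)\le1.$$

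2. Write $Z:=Z^w_{\alpha,\beta}$. By (8),
$$Z(s,s)=w(s)+(1-\alpha(s))(1-\beta(s))\sum_{t',s'}P(s,t')P(s,s')Z(t',s').$$
The last sum involves only values $w(r)$ with $r<s$. We can therefore choose $w$ recursively so that $Z(s,s)=1$ for all $s$. By (9), $Z=T_{\alpha,\beta}\le1$. The displayed identity now gives both properties of $w$.

3. Let $\Delta(s):=Z^w_{\alpha,0}(s,s)$, where $0$ is the clock that never rings. Then
$$\Delta(s)-1=\sum_rG_\alpha(s,r)\,w(r)\,\big(G_0(s,r)-G_\beta(s,r)\big)$$
is the expected sum of $w$ over the bad states. Given that the first bad state is $v$, this sum has expectation $\Delta(v)$, and necessarily $v<s$. Thus $\Delta(0)=1$ and $\Delta(s)\le1+\theta\max_{v<s}\Delta(v)$. By induction, $\Delta\le(1-\theta)^{-1}$. Since $Z^w_{\alpha,\beta'}(m,m)\le\Delta(m)$, the assertion follows from (9). □

*Proof of Theorem 4.2* Put
$$J:=\lceil\log_{3/2}L\rceil,\qquad\delta:=\frac1{4J},\qquad\lambda:=8JC_0\delta^{-6},\qquad\Gamma:=\frac1{1-2\delta}.$$
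Then $\Gamma^J\le2$ and $\lambda=O(J^7)$.

*Step 1: the clocks.* We assign to each state a rank $\nu(s)\in\{0,\dots,J\}$, and set
$$\alpha_k(s):=\min\{1,2^{\nu(s)-k}\},\qquad\beta_k:=\alpha_k/\lambda\quad(0\le k\le J),\qquad\beta_{J+1}:=0.$$
The ranks are defined recursively, starting with $\nu(0):=J$. For $s\ge1$ and $1\le k\le J$, consider independent walks from $s$ with clocks $\alpha_k$ and $\beta_k$, both switched off at $s$. Let $\theta_k(s)$ be the probability that they have a bad state. It depends only on the ranks of smaller states. Let $\nu(s)$ be the largest $k$ with $\theta_k(s)>\delta$, or $0$ if there is none.

Now switch the clocks on at $s$. If $k\le\nu(s)$, the first clock rings at $s$, so there is no bad state. If $k>\nu(s)$, a bad state has probability at most $\theta_k(s)+\beta_k(s)\le2\delta$. Hence Lemma 4.2 applies to every pair $(\alpha_k,\beta_k)$, $0\le k\le J$, with $\theta=2\delta$.

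*Step 2: the last clock rarely rings.* Fix an initial state, and let $\Lambda_k$ be the expected sum of $\alpha_k$ along the walk. Then $\Lambda_0\le L$, and $\Lambda_k$ is nonincreasing in $k$.

For $1\le j\le J$, let $M_j:=\{s\ge1:\nu(s)=j\}$. On $M_j$ we have $\alpha_j=1$ and $\theta_j>\delta$. In the definition of $\theta_j(s)$, a bad state therefore lies on the first walk stopped at its next visit to $M_j\cup\{0\}$. Thus $M_j$ and $\beta_j$ satisfy the hypothesis of Lemma 4.1. Since $\alpha_k\le\frac12\alpha_{k-1}+\mathbf 1_{\{\nu\ge k\}}$, we obtain, for $1\le k\le J$,
$$\Lambda_k\le\frac{\Lambda_{k-1}}2+1+\sum_{j=k}^JC_0\delta^{-6}\Big(1+\frac{\Lambda_j}\lambda\Big)\le\frac{\Lambda_{k-1}}2+\frac\lambda4+\frac{\Lambda_k}4 .$$
Hence $\Lambda_k\le\frac23\Lambda_{k-1}+\frac\lambda3$, and
$$\Lambda_J\le(2/3)^JL+\lambda\le2\lambda. \tag{10}$$

*Step 3: the kernel.* Let $w_k$ be the weight given by Lemma 4.2 for $(\alpha_k,\beta_k)$. Put
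$$T_k:=Z^{w_k}_{\alpha_k,\beta_k}=T_{\alpha_k,\beta_k},\qquad S_k:=Z^{w_k}_{\alpha_k,\beta_{k+1}},\qquad W:=S_0+\sum_{k=1}^J\Gamma^k(S_k-T_k).$$
Since $\alpha_{k-1}\ge\alpha_k$, the third part of Lemma 4.2 gives
$$S_{k-1}\le\Gamma\,T_{\alpha_{k-1},\beta_k}\le\Gamma\,T_k,\qquad1\le k\le J. \tag{11}$$

Let $I_k(t,s):=G_{\alpha_k}(t,s)w_k(s)$. By (8), with the clocks evaluated at $s$,
$$T_k=I_k+(1-\beta_k)PT_k,\qquad S_k=I_k+(1-\beta_{k+1})PS_k. \tag{12}$$
As $\alpha_0\equiv1$, we have $I_0(t,s)=\mathbf 1_{\{t=s\}}$. From (11), (12) and $\beta_{J+1}=0$, we get
$$W-PW=I_0+\sum_{k=1}^J\Gamma^{k-1}\beta_k\,P(\Gamma T_k-S_{k-1})\ge I_0 .$$

*Step 4: the norm.* Fix $k$ and write $T_k(t,s)=\langle u_t,x_s\rangle$ as in Lemma 4.2. By (12), $(S_k-T_k)(t,s)=\langle u_t,z_s\rangle$, where the vectors $z_s$ are defined recursively by
$$z=(1-\beta_{k+1})Pz+(\beta_k-\beta_{k+1})Px.$$
If $k<J$, then $0\le\beta_k-\beta_{k+1}\le\beta_{k+1}$, so $\|z_s\|\le\sqrt{2\lambda}$ by induction on $s$. If $k=J$, then $z=Pz+\beta_JPx$, and (10) gives $\|z_s\|\le2\sqrt{2\lambda}$. Since $W=T_0+\sum_{k=0}^J\Gamma^k(S_k-T_k)$, we conclude that
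$$\gamma_2(W)\le2\sqrt\lambda\,(2J+5)=O(J^{9/2}).\qquad□$$

### 4.3 Construction of the Convex Problem

*Proof of Theorem 4.1* Fix an integer $L\ge2$. There are countably many finitely supported probabilities $\mu$ on $V$ with rational values. Assign to each of them a different state $s$, larger than all the states in its support, and put
$$P(s,\cdot):=(1-1/L)\,\mu+(1/L)\,\mathbf 1_{\{0\}}.$$
Let the remaining states $s\ge1$ jump to $0$. A walk visits at most $L+1$ states on average.

After normalization, Theorem 4.2 gives vectors $u_t,x_s$ in the unit ball of a Hilbert space $H_L$ such that
$$\Big\langle u_t,\ x_s-\sum_rP(s,r)x_r\Big\rangle\ge g_L\mathbf 1_{\{t=s\}},\qquad g_L:=c_1(\log L)^{-9/2},$$
where $c_1>0$ is absolute. By projecting the $x_s$, we may assume that $H_L$ is the closed linear span of the $u_t$. Let $C_L$ be the closed convex hull of the $x_s$.

Every $y\in C_L$ is within $1/L$ of a rational convex combination of the $x_r$. For the corresponding state $s$, it is within $3/L$ of $\sum_rP(s,r)x_r$. Therefore
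$$\forall y\in C_L\ \ \exists s\ \ \forall t:\qquad\langle u_t,x_s-y\rangle\ge g_L\mathbf 1_{\{t=s\}}-3/L. \tag{13}$$

Let $L_i:=2^{2^i}$ for $i\ge1$, and let $H$ be the Hilbert sum of the spaces $H_{L_i}$. Then $X=Y:=\mathbb R\oplus H$ is isometric to $\ell^2$. Let $\mathcal U\subset H$ consist of $0$ and the vectors $u_t$ of all the summands. Define
$$K:=\{(\tau,y):\langle u,y\rangle\le\tau\ \ \forall u\in\mathcal U\},\qquad A:=\{0\}\times\prod_{i\ge1}2^{-i/2}C_{L_i}.$$
The set $A$ is closed, convex and contained in $\mathbb B_X$. The cone $K$ is closed and convex, and $(1,0)$ is an interior point. It is pointed, because $0\in\mathcal U$ and $\mathcal U$ spans a dense subspace of $H$.

Let $0<\varepsilon\le1/2$, and let $i$ be the least index with $3/L_i\le\varepsilon$. Then $2^i\le2\log_2(3/\varepsilon)$. Put $A^+:=A-(\varepsilon,0)$. Given $(0,y)\in A$, apply (13) to $2^{i/2}$ times the $i$th component of $y$. Let $z$ be obtained from $y$ by replacing that component with $2^{-i/2}x_s$.

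By (13), $\langle u,y-z\rangle\le\varepsilon$ for all $u\in\mathcal U$. Thus $(-\varepsilon,z)\in A^+$ dominates $(0,y)$. The functional $(\tau,v)\mapsto\langle u_s,v\rangle-\tau$ is nonpositive on $K$ and has norm at most $\sqrt2$. Hence
$$\rho\big((-\varepsilon,z),(0,y)\big)\ge\frac{\langle u_s,z-y\rangle+\varepsilon}{\sqrt2}\ge\frac{2^{-i/2}g_{L_i}}{\sqrt2}=c_2\,2^{-5i},$$
where $c_2>0$ is absolute. The second part of Lemma 2.2 completes the proof. □

*Remark 4.1* By Theorem 3.1, this problem has minimal points that are stable at the rate $(\log1/\varepsilon)^{-1/2}$. However, no minimal point $\bar x$ satisfies a growth condition
$$\|y-\bar x\|\le C\,d(\bar x-y,K)^a,\qquad\forall y\in A,$$
with $C,a>0$, since the first part of Lemma 2.2 would give a Hölder rate. In particular, $A$ has no super efficient point in the sense of [9]. Growth conditions of power type, such as those used in [11], can therefore fail at every minimal point of a bounded, closed and convex subset of Hilbert space.

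## 5 A Characterization of Superreflexivity

Define
$$\Omega_X(\varepsilon):=\sup\ \inf\{\omega_B(\varepsilon):B\in l\text{-Min}(\mathcal F_A)\},\qquad\inf\emptyset:=\infty,$$
where the supremum is over all $Y$, $K$ and admissible problems $(F,A)$ with decision space $X$. This function is nondecreasing. Here the quasiconvex maps allowed by Condition 3 play a role.

**Lemma 5.1** *Let $n\ge1$ and $N:=4n$. Let $x_1,\dots,x_{N+1}\in\mathbb B_X$, and let $f_1,\dots,f_{N+1}\in X^*$ have norm at most $\lambda$ and satisfy $f_i(x_j)=\mathbf 1_{\{i\le j\}}$. Then $\Omega_X(1/N)\ge1/(56\lambda)$.*

*Proof* Put $\varepsilon:=1/N$ and
$$D:=\{f_{N+1}\ge0\},\qquad A:=\operatorname{conv}\{x_1,\dots,x_N\},\qquad A^+:=A+\varepsilon x_{N+1}.$$
Regard $\{1,\dots,N\}$ as a cycle. For $1\le k\le n$, let $I(i,k)$ be the arc $\{i,\dots,i+k-1\}$, and put $g_{i,k}:=\sum_{j\in I(i,k)}(f_j-f_{j+1})$. Here the index of $f_{j+1}$ is not reduced modulo $N$. Then $\|g_{i,k}\|\le4\lambda$ and $g_{i,k}(x_j)=\mathbf 1_{\{j\in I(i,k)\}}$ for $j\le N+1$.

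Let $\chi$ be the projection of $\mathbb R$ onto $[0,\varepsilon]$. Define
$$\varphi_{i,k}:=\max\Big\{g_{i,k},\ 1-k\varepsilon+\chi\big(\varepsilon(4g_{i,k}-2)+3f_{N+1}\big)\Big\},\qquad\sigma_i:=\min_{1\le k\le n}\varphi_{i,k}.$$
These functions are $7\lambda$-Lipschitz.

They are also quasiconcave on $D$. Indeed, $\{x\in D:\varphi_{i,k}(x)\ge c\}$ equals $D$ if $c\le1-k\varepsilon$. It equals $D\cap\{g_{i,k}\ge c\}$ if $c>1-(k-1)\varepsilon$. In the remaining case it equals
$$D\cap\{\varepsilon(4g_{i,k}-2)+3f_{N+1}\ge c-1+k\varepsilon\},$$
because on $D$ the inequality $g_{i,k}\ge c\ge3/4$ makes the left-hand side at least $\varepsilon$.

It follows that $F(x):=\{-\sigma(x)/(7\lambda)\}$ is admissible for $Y=\ell_\infty^N$ and $K=\mathbb R^N_+$, and
$$\rho(y,z)=\frac1{7\lambda}\max_i(\sigma_i(y)-\sigma_i(z))_+.$$

Let $y=\sum_j\mu_jx_j\in A$. The arcs $I(i,k)$ of $\mu$-mass greater than $1/2$ intersect pairwise, so they all lie in an arc with fewer than $3n$ elements. By Helly's theorem on the line, they have a common element $j$. If there is no such arc, take any $j$. Then $\sigma_i(y)\le1$ for all $i$, and
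$$j\notin I(i,k)\quad\Longrightarrow\quad\sigma_i(y)\le\varphi_{i,k}(y)=1-k\varepsilon. \tag{14}$$

Let $j'$ follow $j$ on the cycle, and put $z:=x_{j'}+\varepsilon x_{N+1}\in A^+$. Then $\varphi_{i,k}(z)=1$ if $j'\in I(i,k)$, and $\varphi_{i,k}(z)=1-(k-1)\varepsilon$ otherwise. In the second case, either $k=1$ or $j\notin I(i,k-1)$. By (14), $\sigma_i(z)\ge\sigma_i(y)$ for every $i$, so $z$ dominates $y$.

Finally, $\sigma_{j'}(z)=1$, whereas (14) with $k=n$ gives $\sigma_{j'}(y)\le3/4$. Thus $\rho(z,y)\ge1/(28\lambda)$, and Lemma 2.2 applies. □

**Theorem 5.1** *For a Banach space $X$, the following are equivalent:*

1. *$X$ is superreflexive;*
2. *$\Omega_X(\varepsilon)=O\big((\log1/\varepsilon)^{-1/q}\big)$ as $\varepsilon\to0$, for some $q\ge2$;*
3. *$\Omega_X(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Moreover, there is an absolute constant $c>0$ such that every infinite dimensional $X$ satisfies $\Omega_X(\varepsilon)\ge c/\log(1/\varepsilon)$ for $0<\varepsilon\le1/2$.*

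*Proof* Theorem 3.1 shows that 1 implies 2, and 2 clearly implies 3. If $X$ is not superreflexive, James's characterization (see [13, Chapter 11]) provides the vectors and functionals of Lemma 5.1 for every $n$, with $\lambda=2$. Then $\Omega_X\ge1/112$, so 3 fails.

For the last assertion we use the classical dyadic factorization of the triangular matrix (compare [15]). Let $m$ be the least integer with $N+1\le2^m$. Take orthonormal vectors $\xi_Q$ indexed by the dyadic intervals $Q\subset\{1,\dots,2^m\}$, and put
$$x_j:=(m+1)^{-1/2}\sum_{Q\ni j}\xi_Q.$$
Partition $\{i,\dots,2^m\}$ into at most $m+1$ dyadic intervals, and let $f_i$ be $(m+1)^{1/2}$ times the sum of the corresponding $\xi_Q$. These vectors satisfy the hypothesis of Lemma 5.1 in a Euclidean space, with $\lambda=m+1$.

By Dvoretzky's theorem [16], $X$ contains $2$-isomorphic copies of all finite dimensional Euclidean spaces. With the Hahn–Banach theorem, we obtain the hypothesis of Lemma 5.1 in $X$ with $\lambda=2(m+1)$. It remains to take $n:=\lceil1/(4\varepsilon)\rceil$. □

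## 6 Conclusions

For Lipschitz problems with cone-closed values on bounded, closed and convex subsets of a superreflexive space, convexity of the objective map gives a dense family of internally stable minimal sets. No compactness in the image space is needed. The rate is logarithmic, and in Hilbert space it cannot be better than logarithmic even for a linear single-valued objective.

Three points are not settled. First, for cone convex maps on Hilbert space we have only located the optimal power of the logarithm between $1/2$ and $5$. Second, our lower bounds use perturbed feasible sets that need not be convex, and we do not know whether a Hölder rate holds when only convex perturbations are allowed. Third, the necessity of superreflexivity is proved for quasiconvex maps, and we do not know whether it holds for cone convex ones.

## References

1. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. 47, 1395–1400 (2001)
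2. Gutiérrez, C., Miglierina, E., Molho, E., Novo, V.: Convergence of solutions of a set optimization problem in the image space. J. Optim. Theory Appl. 170, 358–371 (2016)
3. Kuroiwa, D., Tanaka, T., Ha, T.X.D.: On cone convexity of set-valued maps. Nonlinear Anal. 30, 1487–1496 (1997)
4. Karuna, Lalitha, C.S.: External and internal stability in set optimization. Optimization 68, 833–852 (2019)
5. Anh, L.Q., Duy, T.Q., Hien, D.V., Kuroiwa, D., Petrot, N.: Convergence of solutions to set optimization problems with the set less order relation. J. Optim. Theory Appl. 185, 416–432 (2020)
6. Peng, Z.-Y., Zeng, Y., Chuong, T.D., Yun, S., Yang, X.: Solution stability and well-posedness for classes of parametric set optimization problems. J. Optim. Theory Appl. 208, 17 (2026)
7. Lucchetti, R., Miglierina, E.: Stability for convex vector optimization problems. Optimization 53, 517–528 (2004)
8. Miglierina, E., Molho, E.: Convergence of minimal sets in convex vector optimization. SIAM J. Optim. 15, 513–526 (2005)
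9. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. 338, 105–122 (1993)
10. Daniilidis, A., De Bernardi, C.A., Miglierina, E.: ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509 (2024)
11. Bednarczuk, E.: Stability Analysis for Parametric Vector Optimization Problems. Dissertationes Math. 442 (2007)
12. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. 20, 326–350 (1975)
13. Pisier, G.: Martingales in Banach Spaces. Cambridge University Press, Cambridge (2016)
14. Haagerup, U., Steenstrup, T., Szwarc, R.: Schur multipliers and spherical functions on homogeneous trees. Internat. J. Math. 21, 1337–1382 (2010)
15. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. 34, 43–68 (1970)
16. Dvoretzky, A.: Some results on convex bodies and Banach spaces. In: Proceedings of the International Symposium on Linear Spaces, pp. 123–160. Jerusalem Academic Press, Jerusalem (1961)
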